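# Distribution-Free Scalability of Optimistic Concurrency Control for Unsupervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic concurrency control parallelizes a learning algorithm by letting workers propose updates that a master then validates serially. Pan, Gonzalez, Jegelka, Broderick and Jordan proved that one pass of DP-means, with $P$ workers and blocks of $b$ points, rejects at most $Pb$ proposals in expectation when the data are iid and form well-separated clusters. We remove the separation and iid assumptions and determine the sharp bound. For arbitrary data, split arbitrarily among workers who shuffle only their own points, every factorial moment of the number of rejections is at most that of a Poisson variable with mean $Pb-1$. This holds for DP-means, online facility location and BP-means, and it extends to asynchronous execution. In bounded doubling dimension, a reshuffled run of DP-means has $O(Pb)$ expected rejections over all its iterations together. Finally, $O(\log N)$ epochs can replace $N/(Pb)$, and we find the optimal constant in the resulting tradeoff.

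---

Nonparametric clustering algorithms create a cluster whenever they meet a point that the current model does not explain. Workers running in parallel may meet several such points at once and try to create the same cluster repeatedly. Pan et al. [1] resolve these conflicts with **optimistic concurrency control** (OCC): workers propose new clusters, and a master discards the redundant ones. The method is always correct, but it scales only if few proposals are discarded.

The scalability theorem of [1, Theorem 3.3] concerns one pass of DP-means over $N$ iid points. It assumes that clusters have diameter at most $\lambda$ and lie more than $\lambda$ apart. It concludes that the master validates at most $Pb+\mathbf E K$ points in expectation, where $K$ is the number of clusters. Simulations in [1] suggest that the bound survives without separation, and that it also holds for online facility location (OFL) and BP-means. The proof does not reach these cases, because it analyzes each latent cluster separately.

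We prove the suggested bound in a stronger form, by following each point to the moment when the model first explains it. Our contributions are:

1. A sharp bound on rejections, with Poisson tails, for all three algorithms on arbitrary locally shuffled data, synchronous or asynchronous.
2. A bound for a complete run of DP-means that depends on neither $N$ nor the number of iterations.
3. A schedule with logarithmically many epochs, and a lower bound that matches its leading constant.

## 1 Optimistic Concurrency Control

A *pass* begins with a list $S_0$ of centers or features and visits items $X_1,\dots,X_N$. An item is a data point together with any private information attached to it. We regard $S_0$ as fixed, conditioning on it if necessary.

The algorithm specifies when a list **covers** an item. In a serial pass, $S_i=S_{i-1}$ if $S_{i-1}$ covers $X_i$. Otherwise $S_i$ is obtained by appending one element, determined by $S_{i-1}$ and $X_i$. The algorithm is **monotone** if a covered item remains covered when elements are appended.

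### 1.1 The OCC Pattern with Stale Snapshots

The positions $1,\dots,N$ are called *slots*. Each is assigned in advance to one of $P$ processors, and the items of a processor form its *shard*. The owner of slot $i$ tests $X_i$ against a *snapshot*, which is the master's list after some slot $\sigma(i)<i$. It **proposes** the item if the snapshot does not cover it. The master handles proposals in slot order. It **rejects** an item that its current list covers, and otherwise **accepts** it and performs the serial update. We write
$$M=\#\text{proposed},\qquad K=\#\text{accepted},\qquad R=M-K=\#\text{rejected}.$$

The system guarantees $\sigma(i)\ge\beta(i)\ge0$ for a fixed function $\beta$. Subject to this guarantee, an adversary who sees the whole input may choose the snapshots. Define
$$I_p(t)=\{i:\ p\text{ owns slot }i,\ \beta(i)<t<i\},\qquad w_p=\max_{t\ge1}|I_p(t)|,\qquad W=\sum_{p}w_p .$$
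Thus $w_p$ bounds the number of slots in which processor $p$ can miss any single update.

For concreteness, let $N=Pn$ and assign slots cyclically. *Row* $\rho$ consists of slots $(\rho-1)P+1,\dots,\rho P$, one for each processor. Two kinds of execution are of interest.

* **Bulk-synchronous execution.** As in [1], an epoch has $b$ rows and snapshots are refreshed between epochs. Then $\sigma(i)=\beta(i)=Pb\lfloor (i-1)/(Pb)\rfloor$. We have $w_1=b-1$ and $w_p=b$ for $p>1$, so $W=Pb-1$. Any other fixed validation order, repeated in each epoch, gives the same $W$.
* **Staleness at most $\tau$.** Here $\beta(i)=\max\{0,i-1-\tau\}$ and $W\le P\lceil\tau/P\rceil$. Bulk-synchronous execution has staleness at most $Pb-1$.

The input is **locally shuffled** if its law is invariant under permutations of the slots of any one processor. This includes iid data, and independent data with a different distribution on each processor. Any fixed data set, however it is partitioned, becomes locally shuffled when each worker independently permutes its shard. Doing so requires no communication.

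## 2 OCC for Unsupervised Learning

We check that the three algorithms parallelized in [1] are monotone.

### 2.1 OCC DP-Means

In DP-means [2], a list covers $x$ if it contains a center at distance at most $\lambda$ from $x$. An accepted point becomes a center, and monotonicity is immediate.

An unproposed point is assigned to the nearest center in its snapshot. A proposed point is assigned to the nearest center in the master's list just after its validation. At the end of a pass, each center moves to the mean of its assigned points, and centers with no points are dropped.

### 2.2 OCC Facility Location

Meyerson's algorithm [3] opens a facility at $x$ with probability $\min\{1,\operatorname{dist}(x,S)^2/\lambda^2\}$. Attach to each point an independent uniform variable $\xi\in(0,1)$. Say that $S$ covers $(x,\xi)$ when $\operatorname{dist}(x,S)^2\le\xi\lambda^2$. This rule is monotone. Using the same $\xi$ at the worker and the master gives the proposal and validation probabilities of [1], with the worker's reported distance truncated at $\lambda$, as serial equivalence requires.

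### 2.3 OCC BP-Means

In BP-means [4], an item is a point with its stored feature indicators. Indicators of features created during the pass start at zero. The algorithm sweeps once through the features in list order, setting each indicator to minimize the norm of the residual, with a fixed rule for ties. The item is covered if the final residual has norm at most $\lambda$. Otherwise the residual is appended as a feature. The validator of [1] continues the worker's sweep through the newly accepted features.

Appending a feature adds one step at the end of the sweep. That step may leave the new indicator at zero, so it cannot increase the norm of the residual. Hence BP-means is monotone.

## 3 Analysis of Correctness and Scalability

We first record the form of serializability [1, Theorem 3.1] that we need. The **cover time** of an item is $T(x)=\min\{t:S_t\text{ covers }x\}$, with $\min\emptyset=\infty$.

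**Lemma 3.1.** *For a monotone algorithm, the master's list after slot $i$ is the serial list $S_i$. The item $X_i$ is rejected exactly when $\sigma(i)<T(X_i)<i$.*

*Proof.* Use induction on $i$. If $X_i$ is not proposed, then $S_{\sigma(i)}$ covers it. So does $S_{i-1}$, and neither execution changes its list. If $X_i$ is proposed, the master performs the serial step. Finally, rejection means that $S_{i-1}$ covers $X_i$ while $S_{\sigma(i)}$ does not. ∎

In particular, $K$ is the number of clusters that the serial pass creates, and $R$ is the extra validation caused by parallelism. Write $(x)_k=x(x-1)\cdots(x-k+1)$. A Poisson variable $Z_\mu$ with mean $\mu$ satisfies $\mathbf E(Z_\mu)_k=\mu^k$.

**Theorem 3.2 (Distribution-Free Scalability).** *Consider one pass of a monotone algorithm, such as DP-means, OFL or BP-means.*

*(a) If the input is locally shuffled, then*
$$\mathbf E\,(R)_k\le W^k\qquad\text{for every }k\ge1 .$$
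*Consequently $\mathbf EM\le\mathbf EK+W$, and with probability at least $1-\delta$,*
$$M\le K+W+\sqrt{2W\ln(1/\delta)}+\tfrac13\ln(1/\delta).$$
*If the contents of the shards are fixed, $W$ may be replaced by $\sum_pw_p\alpha_p$, where $\alpha_p$ is the fraction of shard $p$ not covered by $S_0$.*

*(b) If the input is exchangeable and the staleness is at most $\tau$, then*
$$\mathbf E\,\varphi(R)\le\mathbf E\,\varphi(Z_\tau)\qquad\text{for every nondecreasing convex }\varphi .$$

The proof is in Appendix A. For bulk-synchronous execution, the case $k=1$ reads
$$\mathbf EM\le\mathbf EK+Pb-1 .$$
This contains the scalability theorem of [1] and confirms the behavior seen in its simulations for all three algorithms.

**Complete runs.** DP-means repeats its pass until convergence, and moving the centers can uncover points again. Applying Theorem 3.2 to each pass gives a bound that grows with the number of iterations. The next result removes this growth. The data have *doubling dimension* at most $D$ if every ball in the data set can be covered by $2^D$ balls of half the radius.

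**Theorem 3.3 (Scalability of a Complete Run).** *Run bulk-synchronous OCC DP-means on any $N$ points in $\mathbb R^d$, split arbitrarily into $P$ equal shards. Before each pass, independently reshuffle every shard and renumber the processors uniformly at random. If $R_\ell$ is the number of rejections in pass $\ell$, then*
$$\mathbf E\sum_{\ell\ge1}R_\ell\le\Big(1+\frac{16}{3}\kappa\Big)Pb,\qquad \kappa=\min\{13^d,16^D\},$$
*where $D$ is the doubling dimension of the data.*

Renumbering changes only the order of validation, so no data move between processors. The proof (Appendix B) charges uncovered points to the decrease in clustering cost.

**Fewer epochs.** With epochs of equal length and an empty initial list, there are $N/(Pb)$ epochs, and the first one alone sends $Pb$ points to the master. The sum of these two costs is at least $2\sqrt N$. Growing epochs avoid this obstruction. For $r>1$, put
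$$c(r)=\frac{r-1}{\ln r}.$$

**Theorem 3.4 (Geometric Epochs).** *Let $r>1$, let $1\le b\le n$ be an integer, and draw $V$ uniformly from $[0,1)$, independently of the input. End an epoch after row $b$, after row $n$, and after each row $\lceil br^{j+V}\rceil<n$ for $j=0,1,\dots$. There are at most $\lceil\log_r(N/(Pb))\rceil+2$ epochs. For every monotone algorithm and every locally shuffled input,*
$$\mathbf EM\le c(r)\,\mathbf EK+Pb .$$

For example, $b=1$ and $r=2$ give $\mathbf EM\le1.443\,\mathbf EK+P$ with at most $\lceil\log_2(N/P)\rceil+2$ epochs. Since $c(1+2\varepsilon)\le1+\varepsilon$, a load of $(1+\varepsilon)\mathbf EK+P$ needs only $O(\varepsilon^{-1}\log N)$ epochs for $0<\varepsilon\le1$.

The factor $c(r)$ is optimal, even against schedules chosen after seeing the data.

**Theorem 3.5 (Optimality).** *Fix $r>1$ and $\varepsilon>0$. Let $H=(1+o(1))\log_rN$ be an integer, and let $\theta=N^{o(1)}$ satisfy $\theta/\ln^2N\to\infty$. Draw $N$ cluster labels from a Dirichlet process with concentration $\theta$, and place the clusters at single points more than $\lambda$ apart. For a pass of DP-means or OFL from the empty list, $\mathbf EK=(1+o(1))\theta\ln N$. With probability tending to one, every division of the slots into at most $H$ consecutive epochs has*
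$$M\ge(c(r)-\varepsilon)\,\mathbf EK .$$

If $Pb=N^{o(1)}$, we may take $\theta\ge Pb$. The additive term in Theorem 3.4 is then negligible, and the two bounds agree asymptotically. Both theorems are proved in Appendix C.

## 4 Evaluation of the Bounds

We test Theorem 3.2 on inputs for which the rejections can be computed. Every example starts from the empty list and uses points among the orthogonal vectors $2\lambda e_1,2\lambda e_2,\dots$. For all three algorithms, such a point is covered exactly when a copy of it has been accepted.

**The mean is sharp.** If all points coincide, a bulk-synchronous pass has $R=Pb-1$.

**The Poisson law is sharp.** Take two copies of each of $N/2$ points, in uniformly random order, and let $\sigma(i)=\max\{0,i-1-\tau\}$. Then $R$ counts the pairs of copies that lie at most $\tau$ slots apart. For fixed $k$ and $\tau\ge1$, there are $(1+o(1))(2\tau N)^k$ ways to place $k$ specified pairs so that all of them count. Hence
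$$\mathbf E(R)_k=(N/2)_k\,\frac{(1+o(1))(2\tau N)^k}{(N)_{2k}}\longrightarrow\tau^k ,$$
and $R$ converges in law to $Z_\tau$ by the method of moments. Fatou's lemma and Theorem 3.2(b) now give
$$\sup\mathbf E\varphi(R)=\mathbf E\varphi(Z_\tau)$$
for every nondecreasing convex $\varphi$. The supremum is over exchangeable inputs and executions with staleness at most $\tau$.

**Part (b) needs exchangeability.** Let $P=2$ and $b=1$, so that $\tau=1$. Give both shards the same two distinct points and shuffle locally. Then $R$ is $0$ or $2$ with equal probability, and $\mathbf E(R-1)_+=1/2>1/e=\mathbf E(Z_1-1)_+$.

**Some shuffling is necessary.** If each epoch consists of $Pb$ copies of a new point, then $R=N-N/(Pb)$.

## 5 Related work

The three OCC algorithms, their serializability, and the question of scalability without separation come from Pan et al. [1]. Concurrency control was later applied to correlation clustering [5]. Other parallel methods for DP-means and its variants restart after a cluster is created [6], or repair labels to reproduce a prescribed serial run [7]. They use different protocols from the one studied here.

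The closest distribution-free result that we know is due to Alistarh, Brown, Kopinsky and Nadiradze [8]. They show that random-order greedy maximal independent set wastes $\mathrm{poly}(k)$ expected steps under a $k$-relaxed scheduler, on every graph. The first pass of DP-means computes such an independent set, and their "hot edges" play the role of our cover times. Their cost is the number of failed scheduler steps, and they use a global random permutation. Our bounds concern rejected proposals, need only local shuffles, and control all moments. For other incremental algorithms, relaxed schedulers waste $O(\mathrm{poly}(k)\log n)$ steps [9].

Several of our tools are established ones. Geometrically growing prefixes are standard for parallel incremental algorithms [10], and randomly shifted geometric grids are used in online bidding [11]. The exchange of one unseen item for another in Appendix C is the idea behind the sampling lemma of Gärtner and Welzl [12]. The passage from a size-bias inequality to convex order by thinning follows Daly [13].

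## 6 Discussion

The scalability of these algorithms does not depend on the data having any cluster structure. Monotonicity and a local shuffle suffice. Since a point becomes covered only once in a pass, there is only one short window in which it can be rejected.

Several questions remain. Theorem 3.3 uses fresh randomness in each pass, whereas [1] keeps one order throughout. We do not know whether reshuffling is necessary, or whether the dependence on dimension is. For bulk-synchronous execution we have shown that the mean bound is attained, but our extremal example for the full Poisson law is asynchronous. Finally, Theorem 3.5 concerns the placement of epoch boundaries. It does not apply to protocols in which workers filter their own proposals against one another.

## A Proof of the rejection bound (Theorem 3.2)

Call the item in slot $i$ **exposed** if $\beta(i)<T(X_i)<i$, and let $L$ be the number of exposed items. Lemma 3.1 gives $R\le L$, and $L$ does not depend on the choice of snapshots. It therefore suffices to prove the bounds for $L$.

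### A.1 Proof of part (a)

Applying independent uniform permutations to the shards does not change the law of the input. We may thus condition on the contents of the shards, give all items distinct labels, and assume that the shard orders are independent and uniform. Let shard $p$ have $n_p$ items, of which $a_p=\alpha_pn_p$ are not covered by $S_0$.

**Lemma A.1.** *Fix distinct items $y_1,\dots,y_k$, of which $k_p$ belong to shard $p$. Then*
$$\mathbf P(y_1,\dots,y_k\text{ are all exposed})\le\prod_p\frac{w_p^{k_p}}{(n_p)_{k_p}} .$$

*Proof.* Call these items marked, and condition on the relative order of the unmarked items within each shard. There remain $\prod_p(n_p)_{k_p}$ equally likely placements of the marked items. Call a placement *good* if every marked item is exposed.

In a good placement, a marked item $y_j$ of shard $p$ occupies a slot in $I_p(T(y_j))$. Let $d_j\in\{1,\dots,w_p\}$ be the rank of its slot in that set. We claim that $(d_1,\dots,d_k)$ determines the good placement.

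Suppose two different good placements have the same ranks. Let $i$ be the first slot at which their sequences differ, and let $p$ own it. If both sequences had an unmarked item in slot $i$, both would have the next unmarked item of shard $p$, and they would agree there. So one sequence, say the first, has a marked item $y_j$ in slot $i$.

Since $y_j$ is exposed, $T(y_j)<i$ in the first sequence. The lists $S_0,\dots,S_{i-1}$ are the same in both sequences, so $T(y_j)$ is the same in both. In the second sequence, $y_j$ therefore occupies the slot of rank $d_j$ in the same set $I_p(T(y_j))$. That slot is $i$, a contradiction.

Hence there are at most $\prod_pw_p^{k_p}$ good placements. ∎

The variable $(L)_k$ counts ordered $k$-tuples of distinct exposed items. An exposed item has $T\ge1$, so $S_0$ does not cover it. Fix the sequence $(p_1,\dots,p_k)$ of shards containing the entries of a tuple, and let $k_p$ be the multiplicity of $p$ in it. There are $\prod_p(a_p)_{k_p}$ eligible tuples, and none unless $k_p\le a_p$ for all $p$. In that case $(a_p)_{k_p}/(n_p)_{k_p}\le\alpha_p^{k_p}$. Lemma A.1 gives
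$$\mathbf E(L)_k\le\sum_{p_1,\dots,p_k}\ \prod_{j=1}^kw_{p_j}\alpha_{p_j}=\Big(\sum_pw_p\alpha_p\Big)^k\le W^k .$$
The last bound does not depend on the shard contents, so it also holds unconditionally.

For $s\ge0$, the binomial theorem now yields
$$\mathbf Ee^{sL}=\sum_{k\ge0}\frac{(e^s-1)^k}{k!}\,\mathbf E(L)_k\le\exp\big(W(e^s-1)\big).$$
Thus $\ln\mathbf Ee^{s(L-W)}\le Ws^2/(2(1-s/3))$ for $0<s<3$. The Chernoff bound in Bernstein's form [14, Section 2.4] turns this into
$$\mathbf P\big(L>W+\sqrt{2Wt}+t/3\big)\le e^{-t}.$$
Take $t=\ln(1/\delta)$. For fixed shards, the same calculation applies with $\sum_pw_p\alpha_p$ in place of $W$. ∎

### A.2 Proof of part (b)

We may assume that the input is a uniform permutation $\pi$ of $N$ labeled items. The item in slot $i$ is exposed when $T\ge1$ and $1\le i-T\le\tau$.

**Lemma A.2.** *For every nonnegative nondecreasing $f$, we have $\mathbf E[Lf(L)]\le\tau\,\mathbf Ef(L+1)$.*

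*Proof.* Let $y$ be exposed in $\pi$, in slot $i$. Form $\pi'$ by deleting $y$ and appending it at the end. Map $(\pi,y)$ to $(\pi',\,i-T(y))$, whose second coordinate lies in $\{1,\dots,\tau\}$.

This map is injective. The item $y$ is the last item of $\pi'$. Its cover time is unchanged, because $T(y)<i$ and the first $i-1$ slots are unchanged. The second coordinate then recovers $i$, and hence $\pi$.

The item $y$ was covered on arrival, so moving it changes neither the sequence of accepted items nor the elements they append. Every other exposed item is therefore first covered by the update of the same accepted item as before. Its distance in slots from that item remains positive and does not increase, so it remains exposed. Hence $L(\pi)\le L(\pi')+1$, and
$$\sum_\pi L(\pi)f(L(\pi))=\sum_{(\pi,y)}f(L(\pi))\le\tau\sum_{\pi'}f(L(\pi')+1).$$
Divide by $N!$. ∎

On the nonnegative integers, a nondecreasing convex function is a constant plus a nonnegative combination of the functions $(x-m)_+$ with $m\ge0$. By monotone convergence it suffices to treat $\varphi(x)=(x-m)_+$.

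We use the thinning interpolation from [13]. Let $\Delta\varphi(x)=\varphi(x+1)-\varphi(x)$. For $s\in[0,1]$, with the Poisson summand independent of everything else, set
$$h(s)=\mathbf E\,\varphi\big(\mathrm{Bin}(L,s)+Z_{\tau(1-s)}\big),\qquad g_s(k)=\mathbf E\,\Delta\varphi\big(\mathrm{Bin}(k,s)+Z_{\tau(1-s)}\big).$$
Put $g_s(-1)=0$. The function $g_s$ is nonnegative and nondecreasing. Since $L$ and $\Delta\varphi$ are bounded, we may differentiate the binomial and Poisson probabilities termwise to obtain
$$h'(s)=\mathbf E[L\,g_s(L-1)]-\tau\,\mathbf E\,g_s(L).$$
Lemma A.2, applied to $f(k)=g_s(k-1)$, shows that $h'(s)\le0$. Therefore $\mathbf E\varphi(L)=h(1)\le h(0)=\mathbf E\varphi(Z_\tau)$. ∎

## B Proof of the bound for a complete run (Theorem 3.3)

**Lemma B.1.** *Under the random order of Theorem 3.3, each member $x$ of a fixed set $A$ of data points comes first in $A$ with probability at least $1/(4|A|)$.*

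*Proof.* The slot of $x$ is uniform on $\{1,\dots,N\}$. Condition on its being $i=(\rho-1)P+p$. Another point precedes $x$ with probability
$$\frac{\rho-1}{n-1}\quad\text{if it is in the same shard},\qquad \frac1n\Big(\rho-1+\frac{p-1}{P-1}\Big)\quad\text{otherwise}.$$
The first case occurs only if $n\ge2$, and the second only if $P\ge2$. Both probabilities are thus at most $2(i-1)/N$. By a union bound, $x$ comes first with probability at least
$$\frac1N\sum_{i=1}^N\Big(1-\frac{2|A|(i-1)}N\Big)_+\ge\int_0^1(1-2|A|t)_+\,dt=\frac1{4|A|}.\qquad∎$$

**Cells.** Choose a maximal subset of the data whose pairwise distances exceed $\lambda/4$, and assign each data point to a nearest chosen point. This partitions the data into *cells* of diameter at most $\lambda/2$. Two cells are *neighbors* if they contain points at distance at most $\lambda$. In particular, each cell is its own neighbor.

The chosen points of neighboring cells are within $3\lambda/2$ of each other. Comparing volumes of balls of radii $\lambda/8$ and $13\lambda/8$ shows that a cell has at most $13^d$ neighbors. Also, four applications of the doubling property cover a ball of radius $3\lambda/2$ by $16^D$ sets of diameter at most $3\lambda/16$. Each such set contains at most one chosen point. So every cell has at most $\kappa$ neighbors.

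**Progress in one pass.** Let the algorithm run forever, which can only increase the total number of rejections. Let $C_\ell$ be the set of centers after the means are recomputed in pass $\ell$. Define
$$\Phi_\ell=\sum_x\operatorname{dist}(x,C_\ell)^2,\qquad U_\ell=\{x:\operatorname{dist}(x,C_{\ell-1})>\lambda\}\quad(\ell\ge2\text{ for }U_\ell),$$
counting data points with multiplicity. Since means minimize squared error, $\Phi_\ell$ is at most the sum of squared assignment distances in pass $\ell$. Each assignment distance is at most $\lambda$, so $\Phi_1\le N\lambda^2$.

**Lemma B.2.** *For $\ell\ge2$, conditionally on the earlier passes,*
$$\mathbf E[\Phi_{\ell-1}-\Phi_\ell]\ge\frac{3\lambda^2}{16\kappa}\,|U_\ell| .$$

*Proof.* Write $U=U_\ell$. Every list in pass $\ell$ contains $C_{\ell-1}$. Hence no point $x$ is assigned at a distance greater than $\operatorname{dist}(x,C_{\ell-1})$, and we may assume $U\neq\emptyset$. Every center accepted during the pass is a point of $U$.

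For a cell $Q$ meeting $U$, let $n_Q=|U\cap Q|$. Let $A_Q$ be the set of points of $U$ in cells neighboring $Q$. Let $G_Q$ be the event that the first point $y$ of $A_Q$ lies in $Q$. By Lemma B.1, $\mathbf P(G_Q)\ge n_Q/(4|A_Q|)$.

Suppose $G_Q$ holds. Points accepted before $y$ lie outside $A_Q$, so they are more than $\lambda$ from $y$. Hence $y$ is accepted. We claim that every $x\in U\cap Q$ is assigned using a list that contains $y$.

* If $x$ is proposed, this holds because $x$ arrives no earlier than $y$.
* If $x$ is not proposed, its snapshot contains a center within $\lambda$ of $x$. That center is not in $C_{\ell-1}$, so it is an accepted point of $A_Q$. It arrived no earlier than $y$, so the snapshot also contains $y$.

Thus each $x\in U\cap Q$ has squared assignment distance at most $\lambda^2/4$, whereas it contributes more than $\lambda^2$ to $\Phi_{\ell-1}$. Summing over the cells that meet $U$ and applying Cauchy–Schwarz gives
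$$\mathbf E[\Phi_{\ell-1}-\Phi_\ell]\ge\frac{3\lambda^2}{16}\sum_Q\frac{n_Q^2}{|A_Q|}\ge\frac{3\lambda^2}{16}\cdot\frac{|U|^2}{\sum_Q|A_Q|}.$$
Each point of $U$ belongs to at most $\kappa$ of the sets $A_Q$, so $\sum_Q|A_Q|\le\kappa|U|$. ∎

**Summing over passes.** Lemma B.2 telescopes to
$$\sum_{\ell\ge2}\mathbf E|U_\ell|\le\frac{16\kappa}{3\lambda^2}\,\mathbf E\Phi_1\le\frac{16\kappa}3N .$$
Now condition on the earlier passes and on the numbering of the processors in pass $\ell$. The fixed-shard form of Theorem 3.2(a), with $w_p\le b$ and $n_p=N/P$, bounds the conditional mean of $R_\ell$ by $Pb\,|U_\ell|/N$. Hence $\sum_{\ell\ge2}\mathbf ER_\ell\le\frac{16}3\kappa Pb$. Adding $\mathbf ER_1\le Pb$ proves the theorem. ∎

## C Proof of the tradeoff between epochs and master processing

### C.1 Proof of Theorem 3.4

Let $u_p(t)$ be the probability that $S_t$ does not cover $X_i$, where $i>t$ is a slot owned by $p$. This probability does not depend on $i$: exchanging two such slots preserves the law of the input and leaves $S_t$ unchanged. Taking $i$ to be the last slot of $p$ and using monotonicity shows that $u_p$ is nonincreasing.

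We can therefore define an auxiliary variable $J_p\in\{0,\dots,n\}$, independent of $V$, by
$$\mathbf P(J_p>\rho)=u_p(\rho P),\qquad0\le\rho<n .$$

**Accepted items.** The item of processor $p$ in row $\rho<n$ is accepted with probability $u_p((\rho-1)P+p-1)\ge u_p(\rho P)$. Summing over these rows gives
$$\mathbf EK\ge\sum_p\mathbf E(J_p-1)_+ .\tag{1}$$

**Proposed items.** Call $0$ and the last row of each epoch *boundaries*. Let $\nu(m)$ be the smallest boundary that is at least $m$. Given $V$, the item of $p$ in row $\rho$ is proposed with probability $\mathbf P(J_p>q)$, where $q$ is the largest boundary below $\rho$. For a fixed $m\in\{0,\dots,n\}$, the rows with $q<m$ are exactly $1,\dots,\nu(m)$. Hence
$$\mathbf EM=\sum_p\mathbf E\,\nu(J_p).\tag{2}$$

**Rounding.** If $m\le b$, then $\nu(m)\le b$. If $m\ge b+1$, let $g$ be the smallest number of the form $br^{j+V}$, $j\in\mathbb Z$, that exceeds $m-1$. Since $g>b$, its index $j$ is nonnegative. Thus $\min\{\lceil g\rceil,n\}$ is a boundary and is at least $m$, so $\nu(m)\le g+1$.

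The variable $\log_r(g/(m-1))$ is uniform on $(0,1]$, so
$$\mathbf Eg=(m-1)\int_0^1r^v\,dv=c(r)(m-1).$$
In both cases, $\mathbf E\,\nu(m)\le c(r)(m-1)_++b$. Substituting this into (2) and using (1) gives $\mathbf EM\le c(r)\mathbf EK+Pb$.

Finally, $br^{j+V}<n$ holds for at most $\lceil\log_r(n/b)\rceil$ indices $j\ge0$. Rows $b$ and $n$ end at most two more epochs. ∎

### C.2 Proof of Theorem 3.5

The labels follow the Chinese restaurant process. Item $i$ starts a new cluster with probability $\theta/(\theta+i-1)$, and it joins a given cluster of size $m$ with probability $m/(\theta+i-1)$. Both algorithms accept exactly the first item of each cluster. Therefore
$$\mathbf EK=\sum_{i=0}^{N-1}\frac\theta{\theta+i}=(1+o(1))\,\theta\ln N .$$

For $s\le t$, let $M(s,t)$ count the slots in $(s,t]$ whose cluster is absent from the first $s$ slots. An epoch occupying $(s,t]$ makes exactly $M(s,t)$ proposals. Put $Y(s,t)=\theta+M(s,t)$.

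**One epoch.** We have $Y(s,s)=\theta$. Given the first $t$ items, $Y$ increases by one at the next slot with probability $Y(s,t)/(\theta+t)$, and otherwise stays the same. Induction on $t$ gives
$$\mathbf EY=\theta\,\frac{\theta+t}{\theta+s},\qquad \mathbf E[Y(Y+1)]=\theta(\theta+1)\frac{(\theta+t)(\theta+t+1)}{(\theta+s)(\theta+s+1)}\le\Big(1+\frac1\theta\Big)(\mathbf EY)^2 .$$
In particular, $\operatorname{Var}Y\le(\mathbf EY)^2/\theta$.

**All epochs at once.** Fix $\eta\in(0,1)$. Define a grid by $g_0=0$ and $g_{j+1}=\min\{N,\ g_j+\lfloor\eta(\theta+g_j)\rfloor\}$. For large $N$, the grid reaches $N$ in $O_\eta(\ln N)$ steps, and $(\theta+g_{j+1})/(\theta+g_j)\le1+\eta$.

Apply Chebyshev's inequality and a union bound. With probability $1-O_\eta(\ln^2N/\theta)=1-o(1)$, we have $Y(s,t)\ge(1-\eta)\mathbf EY(s,t)$ for all grid points $s\le t$. On this event, all integers $0\le s\le t\le N$ satisfy
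$$Y(s,t)\ge\gamma\,\theta\,\frac{\theta+t}{\theta+s},\qquad\gamma=\frac{1-\eta}{(1+\eta)^2}.\tag{3}$$

To see this, suppose first that $[s,t]$ contains a grid point, and round both endpoints inward to the grid. This cannot increase $Y$, and it reduces the ratio $(\theta+t)/(\theta+s)$ by a factor of at most $(1+\eta)^2$. If $[s,t]$ contains no grid point, the ratio is at most $1+\eta$, and (3) follows from $Y\ge\theta$.

Now take any boundaries $0=t_0\le\dots\le t_H=N$, allowing empty epochs. By (3) and the inequality of arithmetic and geometric means,
$$M\ge\theta\sum_{j=1}^H\Big(\gamma\,\frac{\theta+t_j}{\theta+t_{j-1}}-1\Big)\ge\theta H\Big(\gamma\,(1+N/\theta)^{1/H}-1\Big).$$
Since $H=(1+o(1))\log_rN$ and $\theta=N^{o(1)}$, we have $(1+N/\theta)^{1/H}\to r$. The right side therefore equals
$$\Big(\frac{\gamma r-1}{\ln r}+o(1)\Big)\mathbf EK .$$
Choosing $\eta$ small enough in terms of $r$ and $\varepsilon$ completes the proof. ∎
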